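\documentclass[10pt]{article}
\usepackage[top=1in, bottom=1in, left=0.9in, right=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\reg}{\mathrm{Regret}}
\DeclareMathOperator{\erfi}{erfi}

\title{\textbf{A Short Proof of Optimal Comparator Adaptivity\\ with Switching Cost}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhang, Cutkosky and Paschalidis \cite{zhang2022optimal} showed that a potential method attains the optimal comparator adaptive regret in unconstrained online linear optimization with switching cost. We reprove their theorem, for the same algorithm and with the same constants, in about one page of elementary calculus. Within one round, the second derivative of the potential can grow only by a constant factor. A single number therefore controls the loss, the switching cost and the decay of the potential. The argument also allows a tuning with smaller constants, and it carries over to Euclidean spaces of any dimension.
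\end{abstract}

\section{Introduction}

In \emph{Online Linear Optimization} (OLO) on the real line, a learner repeatedly commits to a prediction $x_t$, observes a gradient $g_t$, and pays $g_tx_t$. Its total payment is compared with that of a fixed decision $u$. Since the domain is unbounded, one looks for a \emph{comparator adaptive} guarantee \cite{mcmahan2014unconstrained,orabona2016coin}: regret $\tilde O(|u|\sqrt T)$ after $T$ rounds, with no advance knowledge of $|u|$.

Suppose the learner also pays $\lambda\geq0$ per unit of movement. The quantity to control becomes the \emph{augmented regret}
\begin{equation}\label{eq:regret}
\reg^\lambda_T(u):=\sum_{t=1}^Tg_t(x_t-u)+\lambda\sum_{t=1}^{T-1}|x_t-x_{t+1}|.
\end{equation}
The second sum is troublesome, because a comparator adaptive learner reaches distant comparators by taking steps that may grow exponentially. Zhang, Cutkosky and Paschalidis \cite[Theorem~1]{zhang2022optimal} nevertheless obtained the optimal dependence on $|u|$, $T$ and $\lambda$. Their algorithm fits on one line, but its analysis takes several pages of estimates on finite differences of a special function. This paper shows that those estimates can be avoided.

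\subsection{Contribution}

We give a self-contained proof of \cite[Theorem~1]{zhang2022optimal} (Section~\ref{subsection:proof}). It has one lemma, needs no case analysis, and uses only first and second derivatives of the potential. The central estimate is
\[
(|S|+2)^2\leq S^2+4t\qquad\text{whenever }|S|\leq t-1.
\]
There are two by-products, stated here for gradients bounded by $G$.
\begin{enumerate}
\item After retuning the algorithm, the factor $\sqrt{4\lambda G+2G^2}$ in the regret bound drops to $\sqrt{\frac32(\lambda G+G^2)}$.
\item A variant of the algorithm satisfies the same bound in $\R^d$ with the Euclidean norm (Appendix~\ref{section:extension}).
\end{enumerate}

\subsection{Related work}

\paragraph{Switching cost} The first comparator adaptive bound on (\ref{eq:regret}) is from \cite{zhang2022adversarial}. The optimal rate, the algorithm studied below, and the one-step inequality that we verify are all from \cite{zhang2022optimal}. What is new here is the verification. More recently, Qiu et al.\ \cite{qiu2026parameter} and Jacobsen et al.\ \cite{jacobsen2026strongly} treated moving comparators and time-varying switching weights, by combining mirror descent or regularized leader algorithms with batching. Their main bounds are more general, but they concern other algorithms and carry additional logarithmic factors, so they do not give the theorem considered here. We know of no earlier proof of that theorem besides the original.

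\paragraph{Potential methods} The passage from a loss bound to a regret bound is the duality of McMahan and Orabona \cite{mcmahan2014unconstrained}. Harvey et al.\ \cite{harvey2020optimal} used the discrete derivative of an imaginary error function potential for the two-expert problem, and \cite{zhang2022pde} brought this method to unconstrained OLO. Two small steps of our proof come from that line of work: the convexity argument behind its discrete It\^o inequality, and an estimate on the inverse of the imaginary error function. Both are proved again where they are used.

\paragraph{Stability of second derivatives} Bounding a Taylor remainder by showing that the second derivative changes by a bounded factor is familiar from self-concordant analysis \cite{bach2010self}. Freund et al.\ \cite{freund2026second} use a local form of this idea to analyze a variant of NormalHedge. Also close is \cite{zhang2024improving}, where discretization errors are bounded by multiples of the second derivative and absorbed by enlarging the diffusivity in the backward heat equation. The problems in these two papers have no switching cost. Finally, the elementary inequality displayed above occurs in \cite[Appendix~B.1]{zhang2022optimal}. There it is applied on top of that paper's switching lemma, to prove a different result on bounded domains. We observe that it can replace both of the main lemmas.

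\subsection{Notation}

We write $\nabla_t$, $\nabla_S$ and $\nabla_{SS}$ for partial derivatives of a function of $(t,S)$, and set $\erfi(z):=\int_0^z\exp(x^2)\,dx$. Logarithms are natural.

\section{OLO with switching cost}

\subsection{Setting and algorithm}

Fix $G>0$ and $\lambda\geq0$. The gradients $g_t\in[-G,G]$ are arbitrary and may depend on $x_1,\ldots,x_t$. Given $C>0$ and $\alpha>0$, the potential of \cite{zhang2022optimal} is
\begin{equation}\label{eq:potential}
V(t,S):=C\sqrt{\alpha t}\left[2\int_0^{S/\sqrt{4\alpha t}}\erfi(y)\,dy-1\right],\qquad t>0,\ S\in\R.
\end{equation}
It is even in $S$. We put $V(0,0):=0$, which makes $V(t,0)=-C\sqrt{\alpha t}$ continuous on $t\geq0$. The learner plays a central difference of $V$.

\begin{algorithm}[ht]
\caption{The switching-adjusted potential method of \cite{zhang2022optimal}.\label{alg:1d}}
\begin{algorithmic}[1]
\REQUIRE Constants $C,\alpha,G>0$. Set $S_0=0$.
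\FOR{$t=1,2,\ldots$}
\STATE Play $x_t=\frac12\left[V(t,S_{t-1}+1)-V(t,S_{t-1}-1)\right]$, observe $g_t$, and set $S_t=S_{t-1}-g_t/G$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Optimal comparator adaptive bound}

\begin{theorem}\label{thm:main}
Let $C>0$ and $\alpha\geq\frac32(\lambda G^{-1}+1)$. For every $u\in\R$ and $T\in\N_+$, Algorithm~\ref{alg:1d} satisfies
\[
\reg^\lambda_T(u)\leq G\sqrt{\alpha T}\left[C+|u|\left(\sqrt{4\log\left(1+\frac{|u|}{C}\right)}+2\right)\right].
\]
\end{theorem}

Two choices of $\alpha$ are of interest.
\begin{enumerate}
\item For $\alpha=4\lambda G^{-1}+2$, the prefactor is $\sqrt{(4\lambda G+2G^2)T}$. This is exactly \cite[Theorem~1]{zhang2022optimal}.
\item For $\alpha=\frac32(\lambda G^{-1}+1)$, the bound is smaller by a factor between $\sqrt{4/3}$ and $\sqrt{8/3}$.
\end{enumerate}

The plan is as follows. Take $G=1$, and let $M$ bound $\nabla_{SS}V$ near the current state. A round costs at most $\frac12M$ in Taylor error and $\frac32\lambda M$ in movement. Meanwhile, for the $M$ we choose, the passage of time lowers the potential by at least $(\alpha-1)M$. The condition on $\alpha$ says that this decrease covers both costs.

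\subsection{Proof of Theorem~\ref{thm:main}}\label{subsection:proof}

Dividing $g_t$, $\lambda$ and $G$ by $G$ leaves the predictions unchanged and divides the regret by $G$. We may therefore assume $G=1$.

Let $z=S/\sqrt{4\alpha t}$. Differentiating (\ref{eq:potential}) gives $\nabla_SV=C\erfi(z)$, and
\begin{equation}\label{eq:derivs}
H(t,S):=\nabla_{SS}V=\frac{C}{\sqrt{4\alpha t}}\exp\left(\frac{S^2}{4\alpha t}\right),\qquad
\nabla_t\nabla_SV=-\frac{S}{2t}H,\qquad
\nabla_tV=-\alpha H.
\end{equation}
For the last identity, $\nabla_tV=\frac{C\alpha}{\sqrt{4\alpha t}}\left[2\int_0^z\erfi(y)\,dy-1-2z\erfi(z)\right]$, and the bracket equals $-\exp(z^2)$ by integration by parts. Note that $H$ is positive and decreasing in $t$.

\begin{lemma}\label{lemma:step}
If $G=1$ and $\alpha\geq\frac32(\lambda+1)$, then for every $t\in\N_+$,
\[
g_tx_t+\lambda|x_t-x_{t+1}|\leq V(t-1,S_{t-1})-V(t,S_t).
\]
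\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lemma:step}]
Write $S=S_{t-1}$ and $M=e^{1/\alpha}H(t,S)$. Since $|S|+1\leq t$, we have $(|S|+2)^2\leq S^2+4t$. The formula for $H$ then gives
\begin{equation}\label{eq:stable}
H(\tau,s)\leq H(t,s)\leq M\qquad\text{whenever }\tau\geq t\text{ and }|s-S|\leq2.
\end{equation}

\emph{Loss.} The convex function $g\mapsto gx_t+V(t,S-g)$ takes the value $\frac12[V(t,S+1)+V(t,S-1)]$ at both $g=1$ and $g=-1$, so it is at most this value at $g=g_t$. By Taylor's theorem and (\ref{eq:stable}), $V(t,S\pm1)\leq V(t,S)\pm\nabla_SV(t,S)+\frac12M$. Hence
\begin{equation}\label{eq:loss}
g_tx_t+V(t,S_t)\leq V(t,S)+\tfrac12M.
\end{equation}

\emph{Movement.} By the definition of the predictions,
\[
x_{t+1}-x_t=\frac12\int_{S-1}^{S+1}\left[\nabla_SV(t+1,r-g_t)-\nabla_SV(t,r)\right]dr.
\]
Fix $r\in[S-1,S+1]$, so that $|r|\leq t$. On the segment $(\tau,s)=(t+\theta,\,r-\theta g_t)$, $0\leq\theta\leq1$, we have $|s|\leq\tau$ and $|s-S|\leq2$. By (\ref{eq:derivs}) and (\ref{eq:stable}),
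\[
\left|\frac{d}{d\theta}\nabla_SV(\tau,s)\right|=\left|\frac{s}{2\tau}+g_t\right|H(\tau,s)\leq\tfrac32M.
\]
Integrating over $\theta$ and averaging over $r$,
\begin{equation}\label{eq:move}
|x_t-x_{t+1}|\leq\tfrac32M.
\end{equation}

\emph{Time.} Since $\nabla_tV=-\alpha H$, $H$ decreases in time, and $e^{-1/\alpha}\geq1-1/\alpha$,
\begin{equation}\label{eq:time}
V(t-1,S)-V(t,S)=\alpha\int_{t-1}^tH(\tau,S)\,d\tau\geq\alpha H(t,S)=\alpha e^{-1/\alpha}M\geq(\alpha-1)M.
\end{equation}
This includes $t=1$, where $S=0$ and $V(\cdot,0)$ is continuous at $0$.

The assumption on $\alpha$ reads $\frac12+\frac32\lambda\leq\alpha-1$. So (\ref{eq:loss}), (\ref{eq:move}) and (\ref{eq:time}) yield
\[
g_tx_t+\lambda|x_t-x_{t+1}|+V(t,S_t)\leq V(t,S)+\left(\tfrac12+\tfrac32\lambda\right)M\leq V(t-1,S).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Sum Lemma~\ref{lemma:step} over $t=1,\ldots,T$ and drop the term $\lambda|x_T-x_{T+1}|\geq0$. Using $V(0,0)=0$, $S_T=-\sum_{t=1}^Tg_t$ and the evenness of $V$,
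\begin{equation}\label{eq:duality}
\reg^\lambda_T(u)\leq|u||S_T|-V(T,|S_T|)=\sqrt{\alpha T}\left[C+2\int_0^{|S_T|/\sqrt{4\alpha T}}\big(|u|-C\erfi(y)\big)\,dy\right].
\end{equation}
Let $b=\sqrt{\log(1+|u|/C)}$. The integrand is at most $|u|$. It is negative for $y\geq b+1$, because there
\[
C\erfi(y)\geq C\int_b^{b+1}\exp(x^2)\,dx\geq C\exp(b^2)>|u|.
\]
The integral in (\ref{eq:duality}) is therefore at most $|u|(b+1)$, and $\reg^\lambda_T(u)\leq\sqrt{\alpha T}\,[C+|u|(2b+2)]$, as claimed.
\end{proof}

\subsection{Comparison to the original analysis}

The proof in \cite[Appendices~A.2 and A.3]{zhang2022optimal} works with finite differences of $V$. After three preparatory lemmas, it has two main parts.
\begin{enumerate}
\item A switching lemma bounds $|x_t-x_{t+1}|$ by a second difference of $V(t,\cdot)$. This requires a case analysis based on the monotonicity and convexity of the discrete derivative in each variable.
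\item A residual lemma determines the sign of a combination of six values of $V$. The combination is differentiated twice in $S$, a factor of the result is differentiated once more, and two further inequalities are checked at $S=0$.
\end{enumerate}
Neither statement is used or reproved above. Each term is compared with the single number $M$ before the terms are added, so the only sign left to check is that of $\frac12+\frac32\lambda-(\alpha-1)$. The exponentially large steps mentioned in the introduction do no harm. They can occur only when $M$ is large, and then the potential decays proportionally faster.

\subsection{Extension beyond one dimension}

For Euclidean switching costs in $\R^d$, \cite[Appendix~B.2]{zhang2022optimal} sketches a reduction that learns the magnitude and the direction of the comparator separately. Our argument needs no reduction: it applies directly to the gradient of the radial potential $V(t,\|S\|)$. The statement and its proof are in Appendix~\ref{section:extension}.

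\section{Conclusion}

The optimal comparator adaptive bound with switching cost follows from the derivative identities (\ref{eq:derivs}) and the stability estimate (\ref{eq:stable}). We have not determined the smallest valid $\alpha$. The continuous-time derivation in \cite[Section~2.4]{zhang2022optimal} suggests $\alpha=\lambda G^{-1}+\frac12$, which is the tuning of \cite{zhang2022pde} when $\lambda=0$. Theorem~\ref{thm:main} lowers the coefficient of $\lambda G^{-1}$ from $4$ to $\frac32$, and it would be interesting to see whether an equally short argument reaches $1$.

\begin{thebibliography}{FHPQW26}

\bibitem[Bac10]{bach2010self}
Francis Bach.
\newblock Self-concordant analysis for logistic regression.
\newblock {\em Electronic Journal of Statistics}, 4:384--414, 2010.

\bibitem[FHPQW26]{freund2026second}
Yoav Freund, Nicholas J.~A. Harvey, Victor~S. Portella, Yabing Qi, and Yu-Xiang Wang.
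\newblock A second order regret bound for NormalHedge.
\newblock arXiv:2602.08151, 2026.

\bibitem[HLPR20]{harvey2020optimal}
Nicholas J.~A. Harvey, Christopher Liaw, Edwin~A. Perkins, and Sikander Randhawa.
\newblock Optimal anytime regret for two experts.
\newblock In {\em IEEE Symposium on Foundations of Computer Science}, pages 1404--1415, 2020.

\bibitem[JEQZ26]{jacobsen2026strongly}
Andrew Jacobsen, Emmanuel Esposito, Hao Qiu, and Mengxiao Zhang.
\newblock Strongly adaptive online learning with time-varying movement costs.
\newblock arXiv:2610.32740, 2026.

\bibitem[MO14]{mcmahan2014unconstrained}
H.~Brendan McMahan and Francesco Orabona.
\newblock Unconstrained online linear learning in Hilbert spaces: Minimax algorithms and normal approximations.
\newblock In {\em Conference on Learning Theory}, pages 1020--1039, 2014.

\bibitem[OP16]{orabona2016coin}
Francesco Orabona and D\'avid P\'al.
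\newblock Coin betting and parameter-free online learning.
\newblock {\em Advances in Neural Information Processing Systems}, 29, 2016.

\bibitem[QJEZ26]{qiu2026parameter}
Hao Qiu, Andrew Jacobsen, Emmanuel Esposito, and Mengxiao Zhang.
\newblock Parameter-free dynamic regret: Time-varying movement costs, delayed feedback, and memory.
\newblock arXiv:2602.06902, 2026.

\bibitem[ZCP22a]{zhang2022adversarial}
Zhiyu Zhang, Ashok Cutkosky, and Ioannis~Ch. Paschalidis.
\newblock Adversarial tracking control via strongly adaptive online learning with memory.
\newblock In {\em International Conference on Artificial Intelligence and Statistics}, pages 8458--8492, 2022.

\bibitem[ZCP22b]{zhang2022pde}
Zhiyu Zhang, Ashok Cutkosky, and Ioannis~Ch. Paschalidis.
\newblock PDE-based optimal strategy for unconstrained online learning.
\newblock In {\em International Conference on Machine Learning}, pages 26085--26115, 2022.

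\bibitem[ZCP22c]{zhang2022optimal}
Zhiyu Zhang, Ashok Cutkosky, and Ioannis~Ch. Paschalidis.
\newblock Optimal comparator adaptive online learning with switching cost.
\newblock {\em Advances in Neural Information Processing Systems}, 35, 2022. arXiv:2205.06846.

\bibitem[ZYCP24]{zhang2024improving}
Zhiyu Zhang, Heng Yang, Ashok Cutkosky, and Ioannis~Ch. Paschalidis.
\newblock Improving adaptive online learning using refined discretization.
\newblock In {\em International Conference on Algorithmic Learning Theory}, 2024. arXiv:2309.16044.

\end{thebibliography}

\appendix
\section*{Appendix}

\section{Extension to Euclidean spaces}\label{section:extension}

This appendix is not needed for Theorem~\ref{thm:main}. Let $\|\cdot\|$ be the Euclidean norm on $\R^d$, and suppose $\|g_t\|\leq G$. Define $S_t=-\sum_{i=1}^tg_i/G$ and $\Phi(t,S):=V(t,\|S\|)$. For $t>0$, the function $\Phi$ is $\sqrt t$ times an everywhere convergent power series in $\|S\|^2/t$, so it is smooth.

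\begin{theorem}\label{thm:euclid}
Let $C>0$ and $\alpha\geq\frac32(\lambda G^{-1}+1)$. For every $u\in\R^d$ and $T\in\N_+$, the predictions $x_t=\nabla_S\Phi(t,S_{t-1})$ satisfy
\[
\sum_{t=1}^T\langle g_t,x_t-u\rangle+\lambda\sum_{t=1}^{T-1}\|x_t-x_{t+1}\|\leq G\sqrt{\alpha T}\left[C+\|u\|\left(\sqrt{4\log\left(1+\frac{\|u\|}{C}\right)}+2\right)\right].
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:euclid}]
Again assume $G=1$. At a point $S$ with $\rho=\|S\|>0$, the Hessian of $\Phi(t,\cdot)$ has eigenvalue $H(t,\rho)$ in the direction of $S$. In the orthogonal directions, its eigenvalue is
\[
\frac{\nabla_SV(t,\rho)}{\rho}=\frac1\rho\int_0^\rho H(t,r)\,dr\in[0,H(t,\rho)].
\]
Together with (\ref{eq:derivs}), and by continuity at $S=0$, this gives
\[
\|\nabla_{SS}\Phi\|_{\mathrm{op}}=H(t,\|S\|),\qquad
\nabla_t\nabla_S\Phi=-\frac{S}{2t}H(t,\|S\|).
\]

Now write $S=S_{t-1}$ and $M=e^{1/\alpha}H(t,\|S\|)$. Since $\|S\|\leq t-1$, both (\ref{eq:stable}) and (\ref{eq:time}) hold with $\|S\|$ in place of $S$. In particular, $H(\tau,\|s\|)\leq M$ whenever $\tau\geq t$ and $\|s-S\|\leq1$. We obtain the same three estimates as before.
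\begin{itemize}
\item By Taylor's theorem, $\langle g_t,x_t\rangle+\Phi(t,S_t)\leq\Phi(t,S)+\frac12M$.
\item On the segment $(\tau,s)=(t+\theta,S-\theta g_t)$, $0\leq\theta\leq1$, we have $\|s\|\leq\tau$. The derivative of $\nabla_S\Phi(\tau,s)$ in $\theta$ thus has norm at most $\big(\frac{\|s\|}{2\tau}+\|g_t\|\big)M\leq\frac32M$, and so $\|x_t-x_{t+1}\|\leq\frac32M$.
\item By (\ref{eq:time}), $\Phi(t-1,S)-\Phi(t,S)\geq(\alpha-1)M$.
\end{itemize}
It follows that $\langle g_t,x_t\rangle+\lambda\|x_t-x_{t+1}\|\leq\Phi(t-1,S_{t-1})-\Phi(t,S_t)$. Summing over $t$, the augmented regret is at most $\langle u,S_T\rangle-\Phi(T,S_T)\leq\|u\|\|S_T\|-V(T,\|S_T\|)$. This is the expression in (\ref{eq:duality}) with norms in place of absolute values, and the estimate following (\ref{eq:duality}) completes the proof.
\end{proof}

\end{document}
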